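# Optimal-Order Hermitian Preconditioning of GMRES for Non-Hermitian Diagonally Dominant Systems, and a New Deflation Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES is studied for matrices with positive definite Hermitian part, when a Hermitian positive definite preconditioner also serves as the weight. Existing bounds in this setting deteriorate as the skew-Hermitian part grows, unless many vectors are deflated. For a large class of matrices this is shown not to be a limitation of Hermitian preconditioning. Consider any real nonsingular matrix of order $n$ with positive diagonal that is weakly diagonally dominant by rows and by columns. It has a symmetric positive definite preconditioner, applicable in $O(n)$ operations, with which GMRES halves the weighted residual every $O(1)$ iterations. The constants are absolute but very large. The preconditioner can be computed in polynomial time, and in randomized nearly linear time if the off-diagonal entries are nonpositive. The result extends to finite element convection-diffusion with any bounded divergence-free flow, on shape-regular meshes with bounded mesh Péclet number. For general positive definite matrices, a complex deflation space is shown to exist whose dimension and resulting condition number are optimal up to absolute factors.

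## 1 Introduction

This paper concerns linear systems
$$Ax=b,\qquad A=M+N,\qquad M=\tfrac12(A+A^*),\quad N=\tfrac12(A-A^*),$$
of order $n$, where $M$ is Hermitian positive definite (hpd). Such an $A$ is called positive definite (pd). The solver is GMRES, preconditioned on the right by an hpd matrix $H$ and run in the $H$ inner product. Arithmetic is exact throughout.

Spillane [16] analyzed this method with $H$ chosen to precondition $M$. Spillane and Szyld [17] added deflation of the eigenvectors of $Nz=\lambda Mz$ with $|\lambda|>\tau$. Their bound halves the residual in $O(\kappa(HM)(1+\tau^2))$ iterations, and it was sharpened in [18]. For a strongly non-Hermitian problem, these bounds require either many iterations or a large deflation space, which can contain a fixed fraction of all the unknowns (Section 6.1).

Is this the price of keeping $H$ Hermitian, or only the price of aiming $H$ at $M$? Our main result, Theorem 2, answers this for real matrices that are diagonally dominant by rows and by columns. Each has a symmetric preconditioner of cost $O(n)$ for which GMRES converges at a universal rate, without deflation. Once the preconditioner is built, a relative residual $\epsilon$ in the $H$-norm is reached in $O(\operatorname{nnz}(A)\log(1/\epsilon))$ operations. After a row scaling, the same holds for every nonsingular M-matrix.

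The closest earlier results come from graph algorithms. For *Hermitian* diagonally dominant matrices, preconditioners of linear size and bounded condition number were obtained by Kyng, Lee, Peng, Sachdeva and Spielman [12]. For nonsymmetric ones, fast solvers were developed in [4, 5, 9, 15]. Their preconditioners are nonsymmetric and, to our knowledge, the proved costs of applying them exceed $O(n)$ by at least logarithmic factors, even when polynomial set-up time is allowed.

We borrow three ideas:

- eliminating strongly dominant blocks, with higher accuracy on the smaller levels [5, 12, 15];
- stabilizing a multilevel method by polynomials [1];
- preconditioning by an absolute value [19].

Two points are new. Only averaging operators need to be sparsified to linear size, and the symmetric theorem of [3] suffices for that. Moreover, positive definiteness limits the loss over $q$ levels to a power of $q$, and the absolute value reduces it to a power of $\log q$.

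Sections 2 and 3 treat general pd matrices, and Section 4 proves the main result. Section 5 drops diagonal dominance and determines, up to absolute factors, the best condition number that deflation can achieve. Section 6 returns to two test problems of [17].

## 2 Preliminaries

Unmarked norms are Euclidean, and $C$ denotes absolute constants unless stated otherwise. For pd $S$ and any matrix $E$ of the same order, set
$$\|u\|_S^2=\operatorname{Re}\langle Su,u\rangle,\qquad [E]_S=\max_{u,v\ne0}\frac{|\langle Eu,v\rangle|}{\|u\|_S\|v\|_S}.$$
For nonsingular $B$ and hpd $H$, set
$$\kappa(B)=\|B\|\|B^{-1}\|,\quad \beta(B)=\max(\|B\|,\|B^{-1}\|),\quad |B|=(B^*B)^{1/2},\quad B_H=H^{1/2}BH^{1/2}.$$
The subscript $H$ is also used for singular matrices. As in [17], $\kappa(HM)$ means $\kappa(M_H)$.

If $H=XX^*$ with $X$ square, then $X^*BX$ is unitarily similar to $B_H$. Consequently,
$$\gamma^{-1}H\le H'\le\gamma H\quad\Longrightarrow\quad\beta(B_{H'})\le\gamma\,\beta(B_H).\tag{1}$$
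Adjoints, inverses and compressions of pd matrices are pd, as are matrices congruent to them. For pd $B$, the Cauchy–Schwarz inequality for the Hermitian part gives
$$|\langle Bu,v\rangle|\le|\langle Bv,u\rangle|+2\|u\|_B\|v\|_B.\tag{2}$$

**Lemma 1.** *If $T$ is pd and block triangular, then $\|T\|\le2\sum_j\|T_{jj}\|$ and $\|T^{-1}\|\le2\sum_j\|T_{jj}^{-1}\|$.*

*Proof.* For $j\ne k$, one of $T_{jk}$ and $T_{kj}$ vanishes. By (2), every block therefore satisfies $\|T_{jk}\|\le2\|T_{jj}\|^{1/2}\|T_{kk}\|^{1/2}$, which gives the first bound. The second is the first applied to $T^{-1}$. ∎

The next lemma is a finite-dimensional relative of Kato's theorem on fractional powers of accretive operators [10].

**Lemma 2.** *If $B$ is pd, then $\beta\big(|B|^{-1/2}B|B|^{-1/2}\big)\le12\log_2(2\beta(B))$.*

*Proof.* Let $E_k$ be the spectral subspace of $|B|$ for the interval $[2^{k-1},2^k)$. At most $\ell=2\log_2(2\beta(B))$ of these are nonzero.

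Take unit vectors $u\in E_k$ and $v\in E_l$ with $k\le l$. Then $|\langle Bu,v\rangle|\le\|Bu\|\le2^{(k+l)/2}$, while $\|u\|_B^2\le2^k$ and $\|v\|_B^2\le2^l$. By (2), both $|\langle Bu,v\rangle|$ and $|\langle Bv,u\rangle|$ are at most
$$3\cdot2^{(k+l)/2}\le6\|u\|_{|B|}\|v\|_{|B|}.$$
Summing over pairs of subspaces gives $[B]_{|B|}\le6\ell$. For the inverse, apply this to $B^{-*}$, which is pd and has absolute value $|B|^{-1}$. ∎

## 3 General convergence with hpd preconditioning

An hpd preconditioner keeps $A_H$ positive definite, and for pd matrices the singular values control GMRES. A bound of the following type can also be derived from the spectral set results of [2, 6]. We give a direct proof.

**Theorem 1.** *Let $A$ be pd, let $H$ be hpd, and let $k=\lceil44\,\kappa(A_H)\rceil$. GMRES preconditioned and weighted by $H$ satisfies $\|r_{jk}\|_H\le2^{-j}\|r_0\|_H$ for all $j$. The same holds if it is restarted every $k$ iterations.*

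*Proof.* Let $B=A_H$. Since $\|p(AH)r\|_H\le\|p(B)\|\|r\|_H$, it suffices to find $p$ of degree $k$ with $p(0)=1$ and $\|p(B)\|\le\frac12$.

Put $s=8\|B^{-1}\|$. As $B$ is pd, $\|e^{-sB}\|\le1$. Hence
$$(sB)^{-1}(I-e^{-sB})=\sum_{i\ge0}\frac{(-sB)^i}{(i+1)!}$$
has norm at most $\frac14$. Let $p(B)$ be the sum up to $i=k$. The remainder has norm at most
$$\sum_{i>k}\big(8e\kappa(B)/i\big)^i\le\sum_{i>k}2^{-i}\le\tfrac14.\qquad∎$$

## 4 The case of diagonally dominant matrices

All matrices in this section are real.

**Definition 1.** A matrix $S$ is *dominant* if it is nonsingular and, for every $i$,
$$s_{ii}\ge\sum_{k\ne i}|s_{ik}|\qquad\text{and}\qquad s_{ii}\ge\sum_{k\ne i}|s_{ki}|.$$
The *cost* of a matrix is the number of arithmetic operations needed to apply it to a vector, using precomputed coefficients.

**Theorem 2.** *There is an absolute constant $C$ with the following properties.*

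1. *Every dominant $A$ of order $n$ has a symmetric positive definite preconditioner $H$ of cost at most $Cn$ with $\kappa(A_H)\le C$.*
2. *Let $A=M+N$ be pd. Suppose that $M_0+N$ is dominant for some symmetric $M_0$ with $M\le M_0\le\chi M$. Then there is such an $H$ with $\kappa(A_H)\le C\chi$.*

*Thus GMRES preconditioned and weighted by $H$ halves the residual every $O(1)$ iterations in case 1, and every $O(\chi)$ iterations in case 2.*

No assumption is made on the sparsity pattern, the size of the entries, or the spectral radius of $M^{-1}N$. The proof occupies Sections 4.1–4.3.

### 4.1 Sparsification of averages

We use the theorem of Batson, Spielman and Srivastava [3].

**(BSS)** Let $Q=\sum_ew_e\ell_e^2$ be a sum of $m$ squares of linear forms on $\mathbb R^n$ with positive weights, and let $0<\eta<1$. There are weights $\tilde w_e\ge0$, at most $Cn\eta^{-2}$ of them nonzero, such that $\tilde Q=\sum_e\tilde w_e\ell_e^2$ satisfies $(1-\eta)Q\le\tilde Q\le(1+\eta)Q$. They can be computed in $O(mn^3\eta^{-2})$ operations.

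Let $G$ have at most $n$ rows and $n$ columns, with $\sum_k|g_{ik}|\le1$ for all $i$. Let $D=\operatorname{diag}(d_i)$ be positive. Associate with $(D,G)$ the quadratic form
$$Q(y,u)=\sum_id_i\Big[\sum_k|g_{ik}|\big(y_i-\operatorname{sgn}(g_{ik})u_k\big)^2+\Big(1-\sum_k|g_{ik}|\Big)y_i^2\Big].$$
For fixed $u$ it is minimized at $y=Gu$, and
$$Q(y,u)=Q(Gu,u)+\|y-Gu\|_D^2.\tag{3}$$

**Lemma 3.** *For $0<\eta\le1$ there is $\tilde G$ with at most $Cn\eta^{-2}$ nonzero entries such that*
$$\|(\tilde G-G)u\|_D^2\le\eta^2Q(y,u)\qquad\text{for all }y,u.$$

*Proof.* Apply (BSS) to $Q$ with tolerance $\eta/2$, and let $\tilde Gu$ minimize $\tilde Q(\cdot,u)$. Each entry of $\tilde Gu$ is a weighted average over the retained terms of its row. So $\tilde G$ has the stated sparsity.

Let $z=(\tilde G-G)u$, and write $Q[\cdot,\cdot]$ and $\tilde Q[\cdot,\cdot]$ for the bilinear forms. Minimality gives $Q[(Gu,u),(z,0)]=0$ and $\tilde Q[(\tilde Gu,u),(z,0)]=0$. Hence
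$$\tfrac12\|z\|_D^2\le\tilde Q(z,0)=(Q-\tilde Q)[(Gu,u),(z,0)]\le\tfrac\eta2\,Q(Gu,u)^{1/2}\|z\|_D.$$
Now use (3). ∎

Let $S$ be dominant with diagonal $D$, and take $G=I-D^{-1}S$. Row dominance gives $\sum_k|g_{ik}|\le1$. Expanding the squares and using column dominance gives $Q(u,u)\le2\langle Su,u\rangle$. By (3),
$$\|Su\|_{D^{-1}}^2\le Q(u,u)\le2\langle Su,u\rangle.\tag{4}$$
In particular, $S$ is pd and $\|u\|_S\le\sqrt2\|u\|_D$. Lemma 3 then yields
$$\|(\tilde G-G)u\|_D\le\sqrt2\,\eta\|u\|_S\le2\eta\|u\|_D.\tag{5}$$
All of this also applies to $S^T$.

### 4.2 One elimination step

Subscripts $f$ and $c$ refer to a partition of the indices into sets $\mathcal F$ and $\mathcal C$. Vectors and matrices defined on a subset are padded with zeros when necessary.

**Lemma 4.** *Let $S$ be dominant of order $n$ with diagonal $D$, and let $0<\varepsilon\le1$. There are a partition with $|\mathcal C|\le\frac{15}{16}n$, a dominant matrix $S'$ on $\mathcal C$, a prolongation $\Pi=\binom{\tilde W}{I}$, and a matrix $R$ of order $n$ such that:*

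- *(a) $\beta(D_f^{-1/2}S_{ff}D_f^{-1/2})\le2$;*
- *(b) $\|(S\Pi w)_f\|_{D^{-1}}\le\varepsilon\|w\|_{S'}$ for all $w$;*
- *(c) $[\Pi^TS\Pi-S']_{S'}\le\varepsilon$;*
- *(d) $[S-R-S']_S\le\varepsilon$;*
- *(e) $\Pi$, $\Pi^T$, $R$ and $R^T$ have cost at most $Cn\varepsilon^{-3}$.*

*Proof.* Let $\eta\le\frac18$ be a sufficiently small absolute multiple of $\varepsilon$.

*The partition.* For $i\ne k$ put $b_{ik}=(|s_{ik}|+|s_{ki}|)/d_i$. These numbers sum to at most $2n$. Color the indices one at a time with eight colors. Give $i$ the color that minimizes $\sum_k(b_{ik}+b_{ki})$ over earlier indices $k$ of that color.

The $b_{ik}$ with $i,k$ of equal color then sum to at most $n/4$. So at least $n/2$ indices $i$ have $\sum_kb_{ik}\le\frac12$ within their own color, and at least $n/16$ of these share a color. They form $\mathcal F$, and
$$\sum_{k\in\mathcal F\setminus\{i\}}(|s_{ik}|+|s_{ki}|)\le\tfrac12d_i\qquad(i\in\mathcal F).\tag{6}$$
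With $G=I-D^{-1}S$, Cauchy–Schwarz and (6) give $\|G_{ff}z\|_D\le\frac12\|z\|_D$. This proves (a).

*The coarse matrix.* Let $W=-S_{ff}^{-1}S_{fc}$ and $S^\circ=S_{cc}+S_{cf}W$. Gaussian elimination preserves row and column dominance, so the Schur complement $S^\circ$ is dominant. Let $S'$ be any dominant matrix with
$$[S'-S^\circ]_{S^\circ}\le\eta,\tag{7}$$
for instance $S^\circ$ itself. For $w$ defined on $\mathcal C$, write $\bar w=(Ww,w)$. Then
$$S\bar w=(0,S^\circ w),\qquad\|\bar w\|_S=\|w\|_{S^\circ},\qquad(G\bar w)_f=Ww.$$

*The prolongation.* We approximate $Ww$ by Jacobi iteration. The starting error must already be bounded by $\|\bar w\|_S$. For $i\in\mathcal F$ put
$$d_i'=d_i-\sum_{k\in\mathcal F\setminus\{i\}}|s_{ik}|\ge\tfrac12d_i,\qquad G^0=-(D')^{-1}S_{fc}.$$
The form of $(D',G^0)$ at $(Ww,w)$ consists of some of the terms of $Q(\bar w,\bar w)$. By (4) it is at most $2\|\bar w\|_S^2$. Apply Lemma 3 to $(D',G^0)$ with tolerance $1$, and set $y^0=\tilde G^0w$. Together with (3), this gives $\|y^0-Ww\|_D\le4\|\bar w\|_S$.

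With $\tilde G$ as in (5), iterate $y^{k+1}=\tilde G_{ff}y^k+\tilde G_{fc}w$. The errors $z^k=y^k-Ww$ satisfy
$$z^{k+1}=\tilde G_{ff}z^k+\big((\tilde G-G)\bar w\big)_f,\qquad\|z^{k+1}\|_D\le\tfrac34\|z^k\|_D+2\eta\|\bar w\|_S.$$
Let $\tilde Ww$ be the iterate after $\lceil4\ln(1/\eta)\rceil$ steps. Then $z_w=(\tilde W-W)w$ satisfies
$$\|z_w\|_D\le12\eta\|w\|_{S^\circ}.\tag{8}$$
Both $\tilde W$ and $\tilde W^T$ have cost $O(n\eta^{-2}\ln(1/\eta))$.

*Proof of (b) and (c).* We have $\Pi w=\bar w+z_w$, with $z_w$ supported on $\mathcal F$. Therefore $(S\Pi w)_f=S_{ff}z_w$, and
$$\langle S\Pi w,\Pi v\rangle-\langle S^\circ w,v\rangle=\langle z_w,S^T\bar v\rangle+\langle S_{ff}z_w,z_v\rangle.$$
Both claims follow from (a), (7), (8), and (4) for $S^T$.

*Proof of (d) and (e).* For vectors $u,v$ of full length,
$$\langle Su,v\rangle-\langle S^\circ u_c,v_c\rangle=\langle u_f-Wu_c,(S^Tv)_f\rangle.\tag{9}$$
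Since $u_f-Wu_c=S_{ff}^{-1}(Su)_f$, (a) and (4) give $\|u_f-Wu_c\|_D\le3\|u\|_S$. The triangle inequality then gives $\|u_c\|_{S^\circ}\le6\|u\|_S$.

Let $\tilde G'$ sparsify $I-D^{-1}S^T$ as in (5), and define
$$\langle Ru,v\rangle=\big\langle u_f-\tilde Wu_c,\,(D(I-\tilde G')v)_f\big\rangle.$$
By (4), (5) and (8), this differs from (9) by at most $C\eta\|u\|_S\|v\|_S$. Replacing $S^\circ$ by $S'$ adds at most $36\eta\|u\|_S\|v\|_S$. This proves (d). Claim (e) follows from the costs of $\tilde W$, $\tilde G'$ and their transposes. ∎

### 4.3 The recursion

Write $\theta=15/16$. The induction constructs a cheap approximation of the matrix along with its preconditioner.

**Lemma 5.** *For every sufficiently large integer $q$ there is a constant $C_q$ with the following property. Let $S$ be dominant of order $n$, and let $0<\delta\le1$. Then there are a symmetric positive definite $H$ and a matrix $\tilde S$ such that*
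$$\beta(S_H)\le q,\qquad\|(S-\tilde S)_H\|\le\delta,$$
*and $H$, $\tilde S$, $\tilde S^T$ have cost at most $C_qn\delta^{-3}$.*

*Proof.* We use induction on $n$, the case $n=0$ being empty. Put $\varepsilon=\delta/(500q^4)$. Starting from $S_0=S$, apply Lemma 4 $q$ times. For $0\le j<q$ this gives $\mathcal F_j$, $\Pi_j$, $R_j$ and $S_{j+1}$. Let $D_j$ be the diagonal of $S_j$ on $\mathcal F_j$. The order of $S_q$ is at most $\theta^qn$. The induction hypothesis with tolerance $\varepsilon$ provides $H_q$ and $\tilde S_q$.

*Step 1: an additive preconditioner.* Define
$$Y_j=\binom{D_j^{-1/2}}{0}\ \ (j<q),\qquad Y_q=H_q^{1/2},\qquad P_{jk}=\Pi_j\cdots\Pi_{k-1},\quad P_{jj}=I,$$
$$X=[P_{00}Y_0,\dots,P_{0q}Y_q],\qquad H'=XX^T,\qquad T=X^TSX.$$
If $u=Xy$, the restriction of $u$ to the indices of $S_j$ is
$$u^{(j)}=\sum_{k\ge j}P_{jk}Y_ky_k.\tag{10}$$
Thus $y_q,\dots,y_0$ can be recovered from $u$ in turn, and the square matrix $X$ is nonsingular. Applying $H'$ takes one product with $H_q$ and one with each $\Pi_j^T$, $D_j^{-1}$ and $\Pi_j$.

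The pd matrices $B_j=Y_j^TS_jY_j$ satisfy $\beta(B_j)\le\gamma_j$, where $\gamma_j=2$ for $j<q$ and $\gamma_q=q$. Note that $\sum_j\gamma_j=3q$ and $\|Y_jy\|_{S_j}\le\sqrt{\gamma_j}\|y\|$. Lemma 4(c) and telescoping give
$$\|P_{jk}w\|_{S_j}\le2\|w\|_{S_k},\qquad[P_{0j}^TSP_{0j}-S_j]_{S_j}\le4q\varepsilon.\tag{11}$$
For $j\le k$, the block $T_{jk}$ is therefore within $8q^2\varepsilon$ of $Y_j^TS_jP_{jk}Y_k$. This last matrix is $B_j$ when $j=k$. When $j<k$, its norm is at most $2\sqrt q\,\varepsilon$ by Lemma 4(b).

Hence there is a block lower triangular $T'$, with diagonal blocks $B_j$, such that
$$\tau:=\|T-T'\|\le20q^3\varepsilon\le\frac1{25q}.$$
The matrix $T'+\tau I$ is pd because $T$ is. Also $\|(B_j+\tau I)^{-1}\|\le\gamma_j$ because $B_j$ is pd. Lemma 1 gives $\|T'+\tau I\|\le7q$ and $\|(T'+\tau I)^{-1}\|\le6q$. Since $T$ is within $2\tau$ of this matrix,
$$\beta(T)\le12q.\tag{12}$$

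*Step 2: approximation of the matrix.* Set $\tilde S=\sum_{j<q}R_j+\tilde S_q$ and $\tilde T=X^T\tilde SX$. Then
$$S-\tilde S=\sum_{j<q}(S_j-R_j-S_{j+1})+(S_q-\tilde S_q).$$
By (10) and (11), $\|u^{(j)}\|_{S_j}\le2\sqrt{3q}\,\|y\|$ and $u^{(q)}=H_q^{1/2}y_q$. Lemma 4(d) and the induction hypothesis give
$$\|T-\tilde T\|\le13q^2\varepsilon\le\frac1{24q}.\tag{13}$$

*Step 3: stabilization.* By (12) and (13), $\frac12\|Ty\|\le\|\tilde Ty\|\le\frac32\|Ty\|$ for all $y$. The square root is operator monotone, so
$$\tfrac12|T|\le|\tilde T|\le\tfrac32|T|.$$
The spectrum of $\tilde T^T\tilde T$ lies in $[1/b,b]$, where $b=(24q)^2$. On this interval,
$$t^{-1/2}=b^{-1/2}\sum_{k\ge0}\binom{2k}{k}4^{-k}(1-t/b)^k.$$
Let $p(t)$ be the sum of the first $b^2$ terms. The coefficients are positive and decreasing, so the remainder is at most $(1-t/b)^{b^2}t^{-1/2}\le\frac12t^{-1/2}$. Thus $K=p(\tilde T^T\tilde T)$ satisfies
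$$\tfrac13|T|^{-1}\le K\le2|T|^{-1}.$$
Define the symmetric positive definite matrix
$$H=XKX^T=p(H'\tilde S^TH'\tilde S)\,H'.\tag{14}$$
By (1), Lemma 2 and (12), for $q\ge512$,
$$\beta(S_H)=\beta(T_K)\le36\log_2(24q)\le q.$$
Furthermore,
$$\|(S-\tilde S)_H\|\le\|K\|\|T-\tilde T\|\le24q\cdot13q^2\varepsilon\le\delta.$$

*Step 4: cost.* The orders of the $S_j$ decrease geometrically. So each of $H'$, $\tilde S$ and $\tilde S^T$ costs at most $(C+C_q\theta^q)n\varepsilon^{-3}$. Horner's rule applies (14) with $O(q^4)$ such products. All the costs are therefore at most
$$C'q^{16}(1+C_q\theta^q)\,n\delta^{-3},$$
with $C'$ absolute. For large $q$ we have $C'q^{16}\theta^q\le\frac12$, and $C_q=2C'q^{16}$ closes the induction. ∎

*Proof of Theorem 2.* Fix an admissible $q$ and take $\delta=1$. Case 1 is Lemma 5 with $S=A$.

In case 2, apply the lemma to $S=M_0+N$, and let $E=(M_0-M)_H=S_H-A_H$. Then $0\le E\le qI$ and $E\le\chi M_H$. Hence $\|A_H\|\le2q$, and
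$$\|Eu\|^2\le q\langle Eu,u\rangle\le q\chi\|A_Hu\|\|u\|.$$
It follows that
$$\|u\|\le q\|A_Hu\|+q\|Eu\|\le\big(q+\tfrac12q^3\chi\big)\|A_Hu\|+\tfrac12\|u\|.$$
So $\|A_H^{-1}\|\le2q+q^3\chi$. The statements about GMRES follow from Theorem 1. ∎

**Remark 1.** Let $A$ be any nonsingular M-matrix. Put $D_1=\operatorname{diag}(A^{-T}\mathbf 1)$ and $D_2=\operatorname{diag}(A^{-1}\mathbf 1)$. Then $D_1AD_2$ is dominant. If $H$ is its preconditioner, $D_2HD_2$ gives the same condition number for the row-scaled matrix $D_2^{-1}D_1A$.

### 4.4 Computing the preconditioner

An *Eulerian Laplacian* has nonpositive off-diagonal entries and zero row and column sums. For the fast set-up, and only there, we use two published randomized algorithms. On an input of order $n$ with $m$ nonzero entries, each succeeds with high probability in time $m(\eta^{-1}\log n)^{O(1)}$.

**(LS)** If $Q$ is the Laplacian form of a weighted undirected graph, weights as in (BSS) can be computed [14, 8].

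**(PS)** Let $L$ be an irreducible Eulerian Laplacian, let $\mathcal F$ satisfy (6) for $L$, and let $L^\circ$ be the Schur complement after eliminating $\mathcal F$. One can compute an Eulerian Laplacian $L'$ with $n(\eta^{-1}\log n)^{O(1)}$ nonzero entries such that $|\langle(L'-L^\circ)u,v\rangle|\le\eta\|u\|_{L^\circ}\|v\|_{L^\circ}$ for all $u,v$. This is the Schur complement routine of [15], run with the sparsifier of [4].

**Theorem 3.** *Given a dominant $S$ of order $n$, a preconditioner as in Theorem 2 can be computed deterministically in polynomially many operations. If the off-diagonal entries of $S$ are nonpositive, it can be computed with high probability in $\operatorname{nnz}(S)(\log n)^{O(1)}$ operations.*

*Proof.* There are $O(\log n)$ levels. Each needs one greedy coloring, one matrix $S'$ satisfying (7), and three applications of Lemma 3. Nothing else has to be formed.

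At recursion depth $i$, the order is at most $\theta^{qi}n$ and the tolerance is $\varepsilon_i=(500q^4)^{-i-1}$. Given a fixed exponent $a\ge4$, choose $q$ so large that $\theta^q(500q^4)^a\le\frac12$. Then
$$\sum_i\theta^{qi}\varepsilon_i^{-a}=O(1),\qquad\varepsilon_i^{-2}=O(\sqrt n)\ \text{ on nonempty levels}.\tag{15}$$
Exact elimination and (BSS) now give the first claim.

Suppose the off-diagonal entries are nonpositive. Border $S$ with one row and one column so that all row and column sums vanish. The result is an Eulerian Laplacian, irreducible because $S$ is nonsingular. Apply (PS) and delete the border. This gives a dominant $S'$ that satisfies (7) and has the same sign pattern restriction.

Every matrix $G$ passed to Lemma 3 is nonnegative. Its form $Q$ is thus a graph Laplacian form with one vertex held at zero, and (LS) applies. Take $a$ large enough to cover the running times and output sizes of the two routines. By (15), their total time is $\operatorname{nnz}(S)(\log n)^{O(1)}$.

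To keep the failure probability small, use the deterministic routines once the order falls below $n^{1/10}$. By (15), they cost $O(n)$ per level. ∎

## 5 A new deflation space

Now let $A\in\mathbb C^{n\times n}$ be any pd matrix and let $H$ be any hpd matrix. As in [17], matrices $Y,Z$ with $Y^*AZ$ nonsingular define $P_D=I-AZ(Y^*AZ)^{-1}Y^*$. Deflated GMRES iterates with $P_DAH$ on $\operatorname{range}(P_D)$. Let $\kappa(Y,Z)$ be the condition number of this operator in the $H$-norm.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $B=A_H$, and put $\kappa_m=\sigma_{m+1}/\sigma_{n-m}$.

**Theorem 4.** *Let $5m<n$.*

1. *Every choice of $Y,Z$ with $m$ columns has $\kappa(Y,Z)\ge\kappa_{2m}$.*
2. *There is a complex $Z$ with at most $5m$ columns such that $\kappa(HAZ,Z)\le4\kappa_m$. With it, deflated GMRES preconditioned and weighted by $H$ halves the residual every $\lceil176\kappa_m\rceil$ iterations.*

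The space in part 2 is selected by a maximal volume principle, in the spirit of [7].

*Proof.* Put $P=H^{1/2}P_DH^{-1/2}$ and $\mathcal W=\operatorname{range}(P)$. The deflated operator is isometrically similar to $PB$ on $\mathcal W$.

For part 1, $PB$ agrees with $B$ on $\mathcal W\cap B^{-1}\mathcal W$, which has codimension at most $2m$. The Courant–Fischer theorem gives the claim.

For part 2, $Y=HAZ$ makes $P$ the orthogonal projector with kernel $\operatorname{range}(H^{1/2}AZ)$. So $\mathcal W$ can be chosen freely, and the operator is the compression of $B$ to $\mathcal W$, which is pd.

*Large singular values.* Let $v_i$ be the right singular vectors of $B$. Let $B_1$ be the compression to $\mathcal W_1=\operatorname{span}(v_{m+1},\dots,v_n)$, so that $\|B_1\|\le\sigma_{m+1}$.

Consider the vectors of $\operatorname{span}(v_{m+1},\dots,v_{n-m})$ that $B$ maps into $\mathcal W_1$. They form a subspace of codimension at most $r=2m$ in $\mathcal W_1$, on which $\|B_1u\|\ge\sigma_{n-m}\|u\|$. Hence $T=B_1^{-1}$ has at most $r$ singular values above $s=1/\sigma_{n-m}$.

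*Small singular values.* Maximize
$$\Phi(V)=\frac{|\det V^*TV|}{(2s)^k}$$
over all $k\ge0$ and all $V$ with $k$ orthonormal columns in $\mathcal W_1$. We claim that a maximizer has $k\le2r$.

Let $TV_r=U_r\Sigma_r$ collect the $r$ leading singular triplets of $T$, and put $X_\phi=V_r+e^{\mathrm i\phi}U_r$. Then $|\det X_\phi^*TX_\phi|=|f(e^{\mathrm i\phi})|$ for a polynomial $f$ with $f(0)=\det\Sigma_r$. By Jensen's formula, the mean of its logarithm over $\phi$ is at least $\log\det\Sigma_r$. The mean of $X_\phi^*X_\phi$ is $2I$, so by concavity the mean of $\log\det X_\phi^*X_\phi$ is at most $r\log2$. Orthonormalizing a suitable $X_\phi$ therefore gives
$$\max\Phi\ge2^{-r}(2s)^{-r}\det\Sigma_r.$$
For $k\ge r$, the determinant is bounded by the product of the $k$ largest singular values of $T$. Thus $\Phi(V)\le2^{r-k}(2s)^{-r}\det\Sigma_r$, and the claim follows.

Let $\mathcal W$ be the orthogonal complement of a maximizer $V$ in $\mathcal W_1$. Its codimension in $\mathbb C^n$ is at most $5m$. The inverse of the compression of $B$ to $\mathcal W$ is the Schur complement $T'$ of $V^*TV$ in $T$.

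Appending a unit vector $w\in\mathcal W$ to $V$ multiplies $\Phi$ by $|\langle T'w,w\rangle|/(2s)$. By maximality, $T'$ has numerical radius at most $2s$, so $\|T'\|\le4s$. The compression itself has norm at most $\sigma_{m+1}$. Theorem 1, applied on $\mathcal W$, completes the proof. ∎

**Remark 2.** If $10m<n$, then $10m$ vectors suffice to come within a factor 4 of the best condition number attainable with $m$ vectors. This optimality concerns the condition number, not the iteration count for an individual matrix.

To compare with [17], order the eigenvalues of $Nz=\lambda Mz$ by decreasing modulus. We have $B=M_H^{1/2}(I+K)M_H^{1/2}$, where $K$ is skew-Hermitian with these eigenvalues. Therefore $\kappa_m\le\kappa(HM)\sqrt{1+|\lambda_{m+1}|^2}$.

## 6 Illustrations

The following applications are analytical. No numerical experiments are reported.

### 6.1 Jordan block

Let $A$ have ones on the diagonal and $\alpha$ on the superdiagonal. It is dominant for $|\alpha|\le1$, so Theorem 2 applies uniformly in $n$ and $\alpha$.

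Take $\alpha=1$ and change the sign of every other unknown. The form of $A$ becomes that of the directed cycle on $n+1$ nodes, modulo constants. Fourier modes then show that the eigenvalues of $Nz=\lambda Mz$ are $\mathrm i\cot(\pi k/(n+1))$, $1\le k\le n$. For any fixed threshold $\tau$, the deflation space of [17] has dimension proportional to $n$.

### 6.2 Convection-diffusion-reaction

On a bounded polytope $\Omega\subset\mathbb R^d$, consider
$$c_0u+\mathbf a\cdot\nabla u-\operatorname{div}(\nu\nabla u)=f,\qquad u|_{\partial\Omega}=0.$$
Let $A$ be the Galerkin matrix for Lagrange elements of fixed degree on a shape-regular simplicial mesh. Assume that $\nu>0$ and $c_0\ge0$ take constant values $\nu_K$ and $c_K$ on each element $K$, of diameter $h_K$. Assume that $\mathbf a$ is bounded and divergence-free. Put
$$a_K=\|\mathbf a\|_{L^\infty(K)},\qquad\mathrm{Pe}_h=\max_Kh_Ka_K/\nu_K.$$

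**Theorem 5.** *Under these assumptions, there is a symmetric positive definite $H$ of cost $O(n)$ with which weighted GMRES halves the residual every $O(1+\mathrm{Pe}_h)$ iterations. It can be computed with high probability in $n(\log n)^{O(1)}$ operations. The constants depend only on $d$, the degree and the shape regularity.*

*Proof.* Set the boundary nodal values to zero and define
$$\langle M_0u,u\rangle=C_1\sum_K\Big[(\nu_K+h_Ka_K)h_K^{d-2}\sum_{i<k\text{ in }K}(u_i-u_k)^2+c_Kh_K^d\sum_{i\text{ in }K}u_i^2\Big].$$
For large $C_1$, equivalence of norms on the reference element gives $M\le M_0\le C_2(1+\mathrm{Pe}_h)M$.

Let $w_{ik}$ be the total coefficient of $(u_i-u_k)^2$, and let $\varphi_i$ be the nodal basis functions. For an interior node $i$ and any node $k$, put $n_{ik}=\int_\Omega(\mathbf a\cdot\nabla\varphi_k)\varphi_i$. For large $C_1$ we have $|n_{ik}|\le w_{ik}$ when $k\ne i$.

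Since $\operatorname{div}\mathbf a=0$, these numbers restricted to interior nodes form the skew-symmetric matrix $N$. Since the basis functions sum to one, $\sum_kn_{ik}=0$, the sum running over all nodes.

The matrix $S=M_0+N$ is pd, with off-diagonal entries $n_{ik}-w_{ik}\le0$. Its $i$th off-diagonal absolute row and column sums are at most
$$\sum_{k\ne i}(w_{ik}\mp n_{ik})=\sum_{k\ne i}w_{ik}\le s_{ii}.$$
So $S$ is dominant. It has $O(n)$ nonzero entries, and Theorems 2 and 3 apply. ∎

Closed streamlines, vanishing reaction, arbitrary jumps of $\nu$ between elements, and graded meshes are all allowed. If artificial diffusion proportional to $h_Ka_K$ is added, $\mathrm{Pe}_h$ is bounded automatically.

## 7 Conclusions

For real matrices that are diagonally dominant by rows and by columns, a Hermitian preconditioner can have linear cost and give a universal GMRES rate, however large $N$ is relative to $M$. For finite element convection-diffusion with divergence-free flow, the dependence on the global Péclet number is replaced by dependence on the mesh Péclet number. For general pd matrices, the singular values of $H^{1/2}AH^{1/2}$ determine the best deflated condition number up to absolute factors in its value and in the dimension.

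These results establish what is attainable, and they do not yet give a practical solver. The constants in Theorem 2 are far too large for direct implementation, and no efficient algorithm is given for the space in Theorem 4.
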